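\documentclass[a4paper, 11pt, headings=small, abstract]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{paralist}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\Exp}{\operatorname{E}}
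\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{\Large On the rate optimality of Chatterjee's test against oscillating alternatives with unknown margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
B\"ucher and Dette have shown that regular tests of independence, including the one based on Chatterjee's rank correlation, have trivial worst-case power against the alternative that $Y$ is a function of $X$. We determine how much the function has to oscillate for this to happen. Consider $n$ i.i.d.\ observations with unknown continuous margins, and functions that cross every level at most $k$ times. Uniformly consistent tests exist if and only if $k=o(n^{5/4})$, and Chatterjee's test is then one of them. Asymptotically, it matches the worst-case power of any other test with at most $2^{2/5}\approx 1.32$ times as many observations. We also consider noisy alternatives that are separated from independence by Chatterjee's population coefficient and whose conditional distribution function has Sobolev smoothness $s$ on the copula scale. Here the test is minimax rate optimal if and only if $s\le 1/4$, and the separation rate is then $n^{-5s/(2s+2)}$. For $s<1/4$ we obtain the exact asymptotic minimax power. One rank test attains it for all these $s$, essentially by subtracting from Chatterjee's coefficient its second-neighbour analogue.
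\end{abstract}

\section{Introduction}

The rank correlation of \cite{Cha21} owes much of its popularity to the fact that it responds to functional relationships of any shape. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ with law $P\in\cP$, where $\cP$ is the set of laws on $\R^2$ with continuous marginal cdfs. Sort the pairs by their first coordinate, let $r_i$ be the rank of the second coordinate of the $i$th pair, and put
\[
\hat\xi_n^{(j)} = 1-\frac{3}{n^2-1}\sum_{i=1}^{n-j}|r_{i+j}-r_i|, \qquad j=1,2,\dots
\]
Chatterjee's coefficient is $\hat\xi_n^{(1)}$. It converges to the measure $\xi(P)\in[0,1]$ of \cite{DSS13}, which is $0$ exactly under independence and $1$ exactly when $Y$ is a measurable function of $X$. For $\alpha\in(0,1)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, with $\Phi$ the standard normal cdf, Chatterjee's test of independence is
\[
\varphi_{\xi,n}=\bm 1\big(\sqrt{5n/2}\;\hat\xi_n^{(1)}>z_\alpha\big).
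\]

\cite{Cha21} observed in simulations that this test does particularly well when the signal oscillates. The subsequent theory has been less favourable. Along smooth local alternatives the test is not rate optimal \citep{CaoBic20,SDH22,Bic22}. \cite{ADN24} locate its detection boundary at $\xi\asymp n^{-1/2}$ under regularity conditions, and their minimax optimality result concerns null hypotheses with $\xi>0$. Such findings have motivated more efficient statistics \citep{LinHan23,AzaDet26,DetHan26}. Moreover, \cite{BucDet24} pointed out that $\xi$ is not weakly continuous and deduced that every sufficiently regular test, Chatterjee's included, has trivial worst-case power in the problem
\begin{equation}\label{eq:problem}
H_0:\xi(P)=0 \quad\text{vs.}\quad H_1:\xi(P)=1 .
\end{equation}
Stronger modes of convergence under which $\xi$ is continuous are studied in \cite{AnsFuc25} and \cite{AnsWie26}.

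The argument of \cite{BucDet24} fixes $n$ and lets the function become arbitrarily complicated. It leaves two questions. How complicated a function can be detected with $n$ observations? And does Chatterjee's test break down earlier than it has to? This paper answers both, with complexity measured by the number of oscillations.

A test is any measurable map $\varphi_n:(\R^2)^n\to[0,1]$. Let $\cP_0$ be the set of product measures in $\cP$. We say that a sequence of tests has \emph{level $\alpha$} if
\[
\limsup_{n\to\infty}\sup_{P\in\cP_0}\Exp_{P^{\otimes n}}[\varphi_n]\le\alpha,
\]
and we write $\beta(\varphi_n,\cA)=\inf_{P\in\cA}\Exp_{P^{\otimes n}}[\varphi_n]$ for the worst-case power against $\cA\subset\cP$. Let $\cF_k$ be the set of $P\in\cP$ under which $Y=f(X)$ almost surely, for a function $f$ such that $x\mapsto\bm 1(f(x)\le y)$ changes its value at most $k$ times for every $y$. This covers polynomials of degree at most $k$, continuous functions with at most $k$ monotone pieces, and shuffles of Min with at most $k$ strips. Every $P\in\cF_k$ has $\xi(P)=1$. The following consequence of Theorem~\ref{thm:perfect} is the simplest form of our results.

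\begin{corollary}\label{cor:main}
Let $k_n\in\N$. A sequence of tests of level $\alpha$ with $\beta(\varphi_n,\cF_{k_n})\to1$ exists if and only if $k_n=o(n^{5/4})$. In that case, Chatterjee's test has this property.
\end{corollary}

So the test continues to work when the function completes many oscillations between neighbouring observations, and it stops working at the order where all tests do. Section~\ref{sec:perfect} gives its exact worst-case power at the boundary and shows that no other test can save more than a factor $2^{2/5}$ in sample size. We do not determine the optimal constant for this class. It is located up to a factor $2^{1/5}$ in sample size.

For noisy alternatives, treated in Section~\ref{sec:weak}, we do obtain the optimal constant. Suppose that $\xi(P)\ge\delta_n$ and that, on the copula scale, the conditional cdf of $Y$ has Sobolev smoothness $s$ in the conditioning variable. Chatterjee's test is then rate optimal precisely for $s\le1/4$, with separation rate $n^{-5s/(2s+2)}$. For all $s<1/4$ simultaneously, the exact asymptotic minimax power is attained by the rank test
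\begin{equation}\label{eq:star}
\varphi_n^*=\bm 1\Big(\sqrt{5n/4}\,\big(\hat\xi_n^{(1)}-\hat\xi_n^{(2)}\big)>z_\alpha\ \text{ or }\ \sqrt n\,\hat\xi_n^{(1)}>\log n\Big).
\end{equation}
Note the minus sign. Averaging over a fixed number $M\ge2$ of neighbours, as in the boosted coefficient of \cite{LinHan23}, destroys the optimality in Corollary~\ref{cor:main}.

These rates differ from those of classical minimax testing \citep{IngSus03,BKS21} because the margin of $X$ is arbitrary. With known margins, polynomially better rates are possible for $\cF_k$ and for $s<1/4$, see Remark~\ref{rem:weak}. The closest precedent for the exponent $5/4$ comes from card shuffling. The ranks generated by a regular zigzag function correspond to the shelf shuffler of \cite{DFH13}, which by \cite{CheOtt24} needs of the order of $n^{5/4}$ shelves to mix $n$ cards in total variation. For rank tests, the negative half of Corollary~\ref{cor:main} is essentially contained in that result. We prove it by a different method that also covers noisy alternatives. To our knowledge, the positive half and the minimax results for $s\le1/4$ are new.

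Section~\ref{sec:spectrum} derives lower bounds for the power of $\varphi_{\xi,n}$ and $\varphi_n^*$, and Section~\ref{sec:periodic} derives upper bounds for the power of arbitrary tests. The last two sections combine them.

\section{The spectrum of a copula and lagged rank correlations}\label{sec:spectrum}

For $(X,Y)\sim P\in\cP$, let $(U,V)=(F_X(X),F_Y(Y))$ and
\[
m_v(u)=\Pr(V\le v\mid U=u)-v ,
\]
so that $\xi(P)=6\iint m_v(u)^2\diff u\diff v$. We identify $[0,1)$ with the circle $\T=\R/\Z$ and define the \emph{spectrum} of $P$ by
\[
\sigma_P(l)=6\int_0^1\Big|\int_0^1 m_v(u)e^{-2\pi\im lu}\diff u\Big|^2\diff v,\qquad l\in\Z .
\]
It depends on the copula only, and satisfies $\sigma_P(0)=0$, $\sigma_P(-l)=\sigma_P(l)$ and $\sum_l\sigma_P(l)=\xi(P)\le1$. For $r>0$ and $j\in\N$, put
\[
\psi_P(r)=\sum_{l\in\Z}\sigma_P(l)\frac{r^2}{r^2+4\pi^2l^2},
\qquad
\mu_{n,j}(P)=\sum_{l\in\Z}\sigma_P(l)\,\Rea\big[(1+2\pi\im l/n)^{-j}\big].
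\]
Then $\mu_{n,1}(P)=\psi_P(n)$, the function $\psi_P$ is non-decreasing, and $\psi_P(r)/r^2$ is non-increasing. The next result needs no smoothness of $P$.

\begin{proposition}\label{prop:clt}
For fixed $j$ and uniformly in $P\in\cP$,
\[
\Exp[\hat\xi_n^{(j)}]=\mu_{n,j}(P)+O(1/n),\qquad \Var(\hat\xi_n^{(j)})=O(1/n).
\]
If $P_n\in\cP$ satisfies $\psi_{P_n}(n)\to0$, then, under $P_n^{\otimes n}$ and for every fixed $M$,
\[
\sqrt{5n/2}\,\big(\hat\xi_n^{(j)}-\mu_{n,j}(P_n)\big)_{j=1,\dots,M}\weak \mathcal N(0,I_M).
\]
\end{proposition}

\begin{proof}
Let $n>2j+1$, and let $R_a$ be the rank of $V_a$. Let $E$ be the set of pairs $(a,b)$ for which $U_b$ is the $j$th successor of $U_a$ on the circle, and put $S=\sum_{(a,b)\in E}|R_a-R_b|$. Then $\hat\xi_n^{(j)}=1-3S/n^2+O(1/n)$, with a non-random bound on the remainder.

\emph{Step 1: the mean.} Let $(1,b)\in E$, and let $D$ be the length of the arc from $U_1$ to $U_b$. The variable $D$ is $\mathrm{Beta}(j,n-j)$ distributed and independent of $U_1$. Given $U_1,\dots,U_n$, the variables $V_1$ and $V_b$ are independent with cdfs $v+m_v(U_1)$ and $v+m_v(U_1+D)$. Since $|y-y'|=\int_0^1(\bm 1(y\le v)-\bm 1(y'\le v))^2\diff v$, Parseval's identity gives
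\[
1-3\Exp|V_1-V_b|=6\int_0^1\Exp[m_v(U_1)m_v(U_1+D)]\diff v=\sum_l\sigma_P(l)\Exp[\cos(2\pi lD)].
\]
Given the $j+1$ observations on the arc, the others are i.i.d.\ from the law of $(U,V)$ conditioned on $U$ lying outside the arc. This law is within total variation distance $D$ of the unconditional one, and $\Exp D=j/n$. Hence $\Exp|R_1-R_b|=n\Exp|V_1-V_b|+O(1)$, while $\Exp S=n\Exp|R_1-R_b|$ by exchangeability.

The density of $nD$ at $x$ is at most $e^{(j+1)x/n}$ times the $\mathrm{Gamma}(j)$ density, so these two laws are within total variation distance $O(1/n)$. Therefore $\Exp[\cos(2\pi lD)]=\Rea[(1+2\pi\im l/n)^{-j}]+O(1/n)$, uniformly in $l$. This proves the formula for the mean.

\emph{Step 2: the variance.} Let $E^-$ and $S^-$ be computed from the first $n-1$ observations. Then
\begin{equation}\label{eq:addone}
\begin{split}
S-S^-={}&\sum_{(a,b)\in E\setminus E^-}|R_a-R_b|-\sum_{(a,b)\in E^-\setminus E}|R_a-R_b|\\
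&+\#\{(a,b)\in E^-: V_n\text{ lies between }V_a\text{ and }V_b\}.
\end{split}
\end{equation}
The two sums have $2j+1$ terms in total, and they only involve observations within $j$ positions of observation $n$. In particular, $|S-S^-|\le(2j+2)n$. The Efron--Stein inequality states that a square integrable function $Z$ of independent variables satisfies $\Var Z\le\sum_a\Exp(Z-Z_a)^2$ whenever $Z_a$ does not depend on the $a$th variable \citep[Theorem~3.1]{BLM13}. It yields $\Var S=O(n^3)$.

\emph{Step 3: the limit under independence.} We use the argument of \cite{Ang95}. We may take $r_i=nF_n(V_i)$, where $V_1,\dots,V_n$ are i.i.d.\ uniform with empirical cdf $F_n$. Let
\begin{equation}\label{eq:h}
h(y,y')=\int_0^1(\bm 1(y\le v)-v)(\bm 1(y'\le v)-v)\diff v .
\end{equation}
This kernel integrates to zero in each variable and satisfies $\iint h^2=1/90$, $h(y,y)=1/3-y+y^2$ and $|y-y'|=h(y,y)+h(y',y')-2h(y,y')$. With $\Delta_n(v)=F_n(v)-v$, we have
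\[
|F_n(y)-F_n(y')|=|y-y'|+\Delta_n(y\vee y')-\Delta_n(y\wedge y').
\]
The process $\sqrt n\Delta_n$ is bounded in probability and asymptotically equicontinuous, and the empirical law of the pairs $(V_i,V_{i+j})$ converges weakly to the uniform law on $[0,1]^2$. Thus, up to $o_P(n^{-1/2})$, the average of the last two terms over these pairs equals
\[
\int_0^1\Delta_n(v)(4v-2)\diff v=\frac13-\frac2n\sum_{i=1}^n h(V_i,V_i).
\]
It follows that $\hat\xi_n^{(j)}=(6/n)\sum_{i\le n-j}h(V_i,V_{i+j})+o_P(n^{-1/2})$. Summands with different $(i,j)$ are uncorrelated, and $36/90=2/5$. The central limit theorem for $M$-dependent sequences gives the assertion.

\emph{Step 4: coupling with an independent pair.} Suppose that $\psi_{P_n}(n)\to0$. Choose integers $B=B_n\ge n$ with $B/n\to\infty$ and $(B/n)^2\psi_{P_n}(n)\to0$. Partition $\T$ into $B$ arcs of equal length, and let $\bar m_v(u)$ be the average of $m_v$ over the arc containing $u$. The mean of $6\iint\bar m_v(u)^2\diff u\diff v$ over all rotations of the partition equals
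\[
\sum_{l\ne0}\sigma_{P_n}(l)\frac{\sin^2(\pi l/B)}{(\pi l/B)^2}\le 8\psi_{P_n}(B)\le8(B/n)^2\psi_{P_n}(n).
\]
We can therefore fix rotations for which $\iint\bar m_v(u)^2\diff u\diff v\to0$.

Given $(U,V)$, let $U'$ be uniform on the arc containing $U$, and let $V'=V+\bar m_V(U)$. The conditional cdf of $V$ given the arc is $v+\bar m_v$, and it is continuous. Hence $U'$ and $V'$ are independent and uniform. Monotonicity of this cdf implies $\sup_v|\bar m_v|^3\le3\int_0^1\bar m_v^2\diff v$. Consequently, there are $\eta_n\to0$ with $\Pr(|V-V'|>\eta_n)\to0$.

Apply this construction independently to each observation, and let $S'$ be the statistic $S$ of the primed sample. Call an index $a$ bad if $|V_a-V_a'|>\eta_n$ or if its arc contains another observation, and good otherwise. The expected number of bad indices is $o(n)$. Counted from a fixed endpoint of the partition, a good index has the same position in the two circular orders, also after observation $n$ is removed.

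By exchangeability, with probability tending to one, the index $n$ and all indices within $j$ positions of it are good. On this event, the sums in \eqref{eq:addone} run over the same pairs in both samples, and the ranks involved differ by $o_P(n)$ by the Glivenko--Cantelli theorem. In the last term of \eqref{eq:addone}, there are $o_P(n)$ pairs with a bad index. The other pairs are common to both samples, and such a pair can be counted differently only if $V_a$ or $V_b$ is within $2\eta_n$ of $V_n$. This again concerns $o_P(n)$ pairs.

Thus $(S-S^-)-(S'-S'^-)$ is $o_P(n)$, and it is bounded by $(4j+4)n$. The Efron--Stein inequality gives $\Var(S-S')=o(n^3)$. The centred coefficients of the two samples therefore differ by $o_P(n^{-1/2})$, and Steps 1 and 3 finish the proof.
\end{proof}

As a consequence, lower bounds on the single function $\psi_P$ control the power of both tests.

\begin{lemma}\label{lem:power}
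The tests $\varphi_{\xi,n}$ and $\varphi_n^*$ have level $\alpha$, and the limit inferior of their worst-case power against $\cP$ is at least $\alpha$. Further, let $\cA_n\subset\cP$, $\delta_n\in(0,1]$ and $\omega_n>0$ satisfy
\[
\frac{\sqrt n\,\delta_n}{\log n}\to\infty,\qquad \sqrt{\frac52}\,\frac{n^{5/2}\delta_n}{\omega_n^2}\to\tau\in(0,\infty],
\]
and suppose that
\begin{equation}\label{eq:H}
\psi_P(\eps\omega_n)\ge\delta_nH(\eps)\qquad\forall P\in\cA_n,\ \eps>0,
\end{equation}
for a function $H$ with $H(\eps)/\eps^2\to1$ as $\eps\downarrow0$. Then
\[
\liminf_{n\to\infty}\beta(\varphi_{\xi,n},\cA_n)\ge\Phi(\tau-z_\alpha),\qquad
\liminf_{n\to\infty}\beta(\varphi^*_n,\cA_n)\ge\Phi(\sqrt2\tau-z_\alpha).
\]
\end{lemma}

\begin{proof}
Both tests are distribution-free on $\cP_0$, so their level follows from Proposition~\ref{prop:clt}. Consider any sequence $P_n$, which we drop from the notation. Along a subsequence on which $\sqrt n\psi(n)>2\log n$, both tests reject with probability tending to one, by Chebyshev's inequality. We may thus assume that $\sqrt n\psi(n)\le2\log n$. Then the normal limit in Proposition~\ref{prop:clt} applies, and the two powers are at least
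\begin{equation}\label{eq:twopowers}
\Phi\big(\sqrt{5n/2}\,\psi(n)-z_\alpha\big)+o(1)\quad\text{and}\quad
\Phi\big(\sqrt{5n/4}\,(\mu_{n,1}-\mu_{n,2})-z_\alpha\big)+o(1).
\end{equation}
With $t_l=2\pi l/n$, we have
\[
\mu_{n,1}-\mu_{n,2}=\sum_l\sigma(l)\frac{2t_l^2}{(1+t_l^2)^2}\ge0,
\]
which completes the proof of the first assertion.

Now let $P_n\in\cA_n$. Condition \eqref{eq:H} persists when $\omega_n$ is increased, so it suffices to treat $\tau<\infty$. Fix $\eps>0$ and put $b=\eps\omega_n/n$, which then tends to infinity. Since $\psi(r)/r^2$ is non-increasing, for large $n$,
\[
\psi(n)\ge b^{-2}\psi(bn)\ge b^{-2}\delta_nH(\eps).
\]
Moreover, the inequality $(t^2+b^{-2})(t^2+b^2)\ge(1+t^2)^2$ implies
\[
\frac{t^2}{(1+t^2)^2}\ge\frac1{t^2+b^2}-\frac{b^{-2}}{1+t^2}.
\]
Since $\psi(n)=o(\delta_n)$, we obtain
\[
\mu_{n,1}-\mu_{n,2}\ge2b^{-2}\big(\psi(bn)-\psi(n)\big)\ge2b^{-2}\delta_n\big(H(\eps)-o(1)\big).
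\]
Finally, $\sqrt{5n/2}\,b^{-2}\delta_n\to\tau/\eps^2$. Insert these bounds into \eqref{eq:twopowers} and let $\eps\downarrow0$.
\end{proof}

\begin{remark}
If $C$ is the copula of $P$ and $\Pi(u,v)=uv$, then $m_v=\partial_1(C-\Pi)(\cdot,v)$. Hence $\psi_P(r)^{1/2}$ is a norm of $C-\Pi$ that is bounded by $\sqrt6\,r$ times the $L^2$-norm. For each $r$, the map $P\mapsto\psi_P(r)$ is thus a weakly continuous measure of dependence on $\cP$, and it increases to $\xi$ as $r\to\infty$. By Proposition~\ref{prop:clt}, Chatterjee's coefficient estimates $\psi_P(n)$ at the rate $n^{-1/2}$ uniformly over $\cP$. The difficulties found by \cite{BucDet24} come from the gap between $\psi_P(n)$ and $\xi(P)$.
\end{remark}

\section{Periodic alternatives and the power of arbitrary tests}\label{sec:periodic}

The values $Y_1,\dots,Y_n$, listed in the order of the corresponding $X$-values, are called the concomitants. We first show that, in the worst case over the margin of $X$, no test can use more than the concomitants. Reductions of this kind through Ramsey's theorem are classical in complexity theory, see \cite{MSM85}. Call $\cA\subset\cP$ \emph{invariant} if it contains the law of $(g(U),Y)$ whenever it contains that of $(U,Y)$, the variable $U$ is uniform on $[0,1]$, and $g:[0,1]\to\R$ is strictly increasing. Such a transformation does not change the copula, even if $g$ has jumps.

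\begin{lemma}\label{lem:ramsey}
Fix $n$ and an invariant set $\cA$. Consider a prior on laws of pairs $(U,Y)\in[0,1]^2$ with $U$ uniform, such that the law belongs to $\cA$ on an event of prior probability $1-\eta$. Let $Q$ be the resulting marginal law of the concomitants. For every test $\varphi$ and every $\eps\in(0,1)$, there is a measurable $\chi:[0,1]^n\to[0,1]$ with
\[
\int\chi(y)\diff y\le\sup_{P\in\cP_0}\Exp_{P^{\otimes n}}[\varphi]+3\eps,
\qquad
\int\chi\diff Q\ge\beta(\varphi,\cA)-\eta-3\eps .
\]
\end{lemma}

\begin{proof}
After averaging over permutations of the sample, we may write $\varphi=\varphi(x,y)$ as a function of the ordered $X$-values and the concomitants. Divide $[0,1]$ into $B>n^2/\eps$ equal cells, and let $\bm b=(b_1,\dots,b_n)$ list the cells of the order statistics $U_{(1)}<\dots<U_{(n)}$. With probability at least $1-\eps$, these cells are distinct. Let $Q_{\bm b}$ be the conditional law of the concomitants given $\bm b$.

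For a strictly increasing tuple $\bm a\in\N^n$, put $\chi_{\bm a}(y)=\Exp[\varphi(3\bm a+\bm W,y)]$, where $\bm W$ is uniform on $[0,1]^n$. Colour $\bm a$ by the finitely many numbers $\int\chi_{\bm a}(y)\diff y$ and $\int\chi_{\bm a}\diff Q_{\bm b}$, with $\bm b$ ranging over its possible values, each rounded down to a multiple of $\eps$. By Ramsey's theorem, there are integers $a_1<\dots<a_B$ all of whose increasing $n$-tuples have the same colour. Let $\chi=\chi_{(a_1,\dots,a_n)}$.

Let $W_1,\dots,W_B$ be i.i.d.\ uniform on $[0,1]$ and independent of everything else. Define a random strictly increasing map by $g(u)=3a_b+W_b+\eps u/n$ on the $b$th cell. Given a sample with distinct cells, the law of $(g(U_{(i)}))_{i\le n}$ is within total variation distance $\eps$ of that of $3(a_{b_1},\dots,a_{b_n})+\bm W$. Hence the rejection probability of $\varphi$ for the sample $(g(U_i),Y_i)_{i\le n}$, averaged over $g$ and the prior, is within $3\eps$ of $\int\chi\diff Q$. By invariance, this average is at least $\beta(\varphi,\cA)-\eta$. This proves the second inequality. The first follows in the same way by taking $(U,Y)$ uniform on $[0,1]^2$, in which case the concomitants are uniform given $\bm b$.
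\end{proof}

We now describe the priors. A \emph{profile} is a measurable family $(c_y)_{y\in[0,1]}$ of probability measures on $\T$, each invariant under $x\mapsto-x$, such that $\int_0^1c_y\diff y$ is the Lebesgue measure $\Leb$. The law $c_y(\mathrm dx)\diff y$ on $\T\times[0,1]$ has uniform margins, so it can also be written as $K(x,\mathrm dy)\diff x$ for a Markov kernel $K$. For $N>0$ and $\vartheta\in\T$, let $P_{N,\vartheta}$ be the law of $(U,Y)$, where $U$ is uniform on $[0,1]$ and
\[
Y\mid U\sim K(\vartheta+NU,\cdot).
\]
Here $Y$ has a bounded density, so $P_{N,\vartheta}\in\cP$. Given $\lambda>0$, we use the prior
\begin{equation}\label{eq:prior}
N=\Gamma/\lambda,\qquad\Gamma\sim\mathrm{Gamma}(n+1),\qquad\vartheta\text{ uniform and independent of }\Gamma .
\end{equation}
Thus $\lambda$ is approximately the expected number of observations per period.

Let $e$ be the odd sawtooth function on $\T$, with $e(0)=0$ and $e(x)=1/2-x$ for $0<x<1$. Writing $*$ for convolution on $\T$ and $\|\cdot\|$ for the total variation norm, define
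\[
\gamma_y=c_y-\Leb,\qquad p=\sup_y\|\gamma_y\|\le2,\qquad G_y=e*\gamma_y .
\]
The function $G_y$ is the odd antiderivative of $\gamma_y$, and $|G_y|\le p/2$. Finally, let
\[
w(y,y',y'')=\int_\T G_{y'}G_{y''}\diff x-\int_\T G_yG_{y''}\diff c_{y'},
\]
and let $\|w\|_2$ be the norm of $w$ in $L^2([0,1]^3)$.

\begin{proposition}\label{prop:lan}
Let the profile and $\lambda$ depend on $n$ in such a way that
\[
\lambda\to0,\qquad n\lambda^4p^4=O(1),\qquad n\lambda^4\|w\|_2^2\to\rho^2
\]
for some $\rho\ge0$. Let $\cA_n$ be invariant sets such that, under \eqref{eq:prior}, $P_{N,\vartheta}\in\cA_n$ with probability tending to one. Then every sequence of tests of level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\beta(\varphi_n,\cA_n)\le\Phi(\rho-z_\alpha).
\]
\end{proposition}

\begin{proof}
The variables $\Gamma U_{(1)},\dots,\Gamma U_{(n)}$ are distributed as the first $n$ points of a standard Poisson process. Hence the phases $\vartheta+NU_{(i)}$ form a stationary random walk on $\T$, with step density $q(x)=\lambda e^{-\lambda x}/(1-e^{-\lambda})$ for $0<x<1$. Define $q(0)$ as the mean of the two one-sided limits. Since $(e*e)(x)=-(x^2-x+1/6)/2$ on $[0,1]$, a Taylor expansion gives
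\begin{equation}\label{eq:q}
q=1+\lambda e-\lambda^2\,e*e+O(\lambda^3)\qquad\text{uniformly on }\T .
\end{equation}
The marginal law of the concomitants has the Lebesgue density
\[
\Lambda_n(y_1,\dots,y_n)=\int_{\T^n}\prod_{i=1}^{n-1}q(x_{i+1}-x_i)\prod_{i=1}^nc_{y_i}(\mathrm dx_i).
\]
Abbreviate $c_{y_i},\gamma_{y_i},G_{y_i}$ by $c_i,\gamma_i,G_i$. Integrating out $x_1,x_2,\dots$ in turn, we obtain $\Lambda_n=\prod_{i=1}^n\ell_i$, where $d_1=0$ and
\[
\ell_i=\int(1+d_i)\diff c_i,\qquad
\nu_i=\frac{(1+d_i)\,c_i}{\ell_i}-\Leb,\qquad
d_{i+1}=q*\nu_i=(q-1)*\nu_i .
\]
Here $1+d_i$ is the density of the $i$th phase given $y_1,\dots,y_{i-1}$. The signed measure $\nu_i$ has total mass zero and $\int d_i\diff x=0$, so that
\begin{equation}\label{eq:ell}
\ell_i-1=\int d_i\diff\gamma_i,\qquad\nu_i-\gamma_i=\frac{d_i-(\ell_i-1)}{\ell_i}\,c_i .
\end{equation}

All the following bounds hold for small $\lambda$ with absolute constants, in the supremum norm for functions and in total variation for measures. By \eqref{eq:q}, $\|d_{i+1}\|_\infty\le C\lambda\|\nu_i\|\le2C\lambda$. Thus $|\ell_i-1|\le\|d_i\|_\infty\le1/2$, and \eqref{eq:ell} gives $\|\nu_i-\gamma_i\|\le4\|d_i\|_\infty$. It follows that $\|d_{i+1}\|_\infty\le C\lambda(p+4\|d_i\|_\infty)$, and by induction $d_i=O(\lambda p)$. Hence $\nu_i=\gamma_i+O(\lambda p)$, and \eqref{eq:q} yields
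\[
d_i=\lambda G_{i-1}+O(\lambda^2p),\qquad i\ge2 .
\]
Every $G_y$ is odd and every $\gamma_{y'}$ is even, so $\int G_y\diff\gamma_{y'}=0$. The first-order term of $\ell_i$ therefore vanishes, and \eqref{eq:ell} gives, for $i\ge2$,
\[
\ell_i-1=O(\lambda^2p^2),\qquad\nu_i=\gamma_i+\lambda G_{i-1}c_i+O(\lambda^2p).
\]
Using \eqref{eq:q} once more, we find
\[
d_{i+1}=\lambda G_i+\lambda^2\,e*\big(G_{i-1}c_i-G_i\,\Leb\big)+O(\lambda^3p).
\]
Since $e$ is odd, $\int e*\nu\diff\gamma_{i+1}=-\int G_{i+1}\diff\nu$ for every finite signed measure $\nu$. We conclude that
\begin{equation}\label{eq:score}
\ell_{i+1}-1=\lambda^2w(y_{i-1},y_i,y_{i+1})+O(\lambda^3p^2),\qquad i\ge2 .
\end{equation}

Now let $y_1,\dots,y_n$ be i.i.d.\ uniform. Since $\int_0^1\gamma_y\diff y=0$, the variables $\ell_i-1$ are martingale differences, and they are uniformly $O(\lambda^2p^2)=O(n^{-1/2})$. By \eqref{eq:score} and Chebyshev's inequality for $2$-dependent summands,
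\[
\sum_{i=1}^n(\ell_i-1)^2=n\lambda^4\|w\|_2^2+O(\lambda)+O_P(n^{-1/2})\to\rho^2
\]
in probability. The martingale central limit theorem \citep{McL74} gives $\sum_i(\ell_i-1)\weak\mathcal N(0,\rho^2)$, and hence $\log\Lambda_n\weak\mathcal N(-\rho^2/2,\rho^2)$. By the Neyman--Pearson lemma and Le Cam's third lemma \citep[Chapter~6]{vdV98}, tests $\chi_n$ with $\limsup_n\int\chi_n\diff y\le\alpha$ satisfy $\limsup_n\int\chi_n\Lambda_n\diff y\le\Phi(\rho-z_\alpha)$. The assertion follows from Lemma~\ref{lem:ramsey} with $\eps=1/n$.
\end{proof}

\section{Consequences for detecting perfect dependence}\label{sec:perfect}

We return to problem \eqref{eq:problem}, with the alternative restricted to $\cF_k$. The remaining ingredient is a bound showing that a function with $k$ crossings cannot move its whole spectrum far beyond the frequency $k$. The underlying principle, that equal spacing is extremal for such energies, is familiar from one-dimensional models of microstructure \citep{Mul93}.

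\begin{lemma}\label{lem:crossings}
For every $P\in\cF_k$ and $r>0$, we have $\psi_P(r)\ge H_0(r/(k+1))$, where
\[
H_0(x)=12\int_0^1(1-v)^2\Big(v-\frac{\tanh(xv)}x\Big)\diff v .
\]
Moreover, $H_0(x)/x^2\to1/15$ as $x\downarrow0$.
\end{lemma}

\begin{proof}
Fix $v\in(0,1)$. Almost everywhere, $m_v=\bm 1_A-v$ with $A=\{u:f(F_X^{-1}(u))\le F_Y^{-1}(v)\}$. The set $A$ has measure $v$, and its indicator changes its value at most $k+1$ times around the circle. Up to finitely many points, $A$ and its complement thus each consist of at most $(k+1)/2$ arcs.

Let $\zeta_v$ be the periodic solution of $\zeta_v'=r(m_v-\zeta_v)$. Its $l$th Fourier coefficient is that of $m_v$ multiplied by $r/(r+2\pi\im l)$, so $\psi_P(r)=6\iint\zeta_v(u)^2\diff u\diff v$. Consider an arc, parametrized by $[0,d]$, on which $m_v$ equals a constant $c$. There $\zeta_v(u)=c-c'e^{-ru}$ for some $c'$. Minimizing over $c'$, we get
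\[
\int_0^d\zeta_v^2\diff u\ge c^2\bigg(d-\frac{(\int_0^de^{-ru}\diff u)^2}{\int_0^de^{-2ru}\diff u}\bigg)=c^2\Big(d-\frac2r\tanh\frac{rd}2\Big).
\]
The last bracket is a convex function of $d\ge0$ that vanishes at zero. Summing over the arcs and using Jensen's inequality, we obtain, with $x=r/(k+1)$,
\[
\int_0^1\zeta_v^2\diff u\ge(1-v)^2\Big(v-\frac{\tanh(xv)}x\Big)+v^2\Big(1-v-\frac{\tanh(x(1-v))}x\Big).
\]
Integration over $v$ gives the bound. Finally, $H_0(x)/x^2\to4\int_0^1(1-v)^2v^3\diff v=1/15$.
\end{proof}

\begin{theorem}\label{thm:perfect}
Let $k_n\in\N$ satisfy $n^{5/2}/(\sqrt{90}\,k_n^2)\to\tau\in[0,\infty]$. Then
\begin{equation}\label{eq:perfect1}
\beta(\varphi_{\xi,n},\cF_{k_n})\to\Phi(\tau-z_\alpha),\qquad
\beta(\varphi_n^*,\cF_{k_n})\to\Phi(\sqrt2\tau-z_\alpha),
\end{equation}
and every sequence of tests of level $\alpha$ satisfies
\begin{equation}\label{eq:perfect2}
\limsup_{n\to\infty}\beta(\varphi_n,\cF_{k_n})\le\Phi(2\tau-z_\alpha).
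\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:crossings}, condition \eqref{eq:H} holds with $\delta_n=1$, $\omega_n=\sqrt{15}(k_n+1)$ and $H(\eps)=H_0(\sqrt{15}\eps)$. Since $\sqrt{5/2}/15=1/\sqrt{90}$, Lemma~\ref{lem:power} gives the lower bounds in \eqref{eq:perfect1}, where for $\tau=0$ we use its first assertion. For $\tau=\infty$ nothing else is needed. Let $\tau<\infty$ from now on, so that $k_n/n\to\infty$.

Let $T(x)=2\operatorname{dist}(x,\Z)$ and $N_n=\lfloor k_n/2\rfloor$, and let $P_n\in\cF_{k_n}$ be the law of $(U,T(N_nU))$ with $U$ uniform. Its spectrum is supported on the non-zero multiples of $N_n$. The function $u\mapsto\int_0^um_v$ is a centred triangular wave with amplitude $v(1-v)/(2N_n)$, and therefore
\[
\sum_{l\ne0}\frac{\sigma_{P_n}(l)}{4\pi^2l^2}=6\int_0^1\frac{v^2(1-v)^2}{12N_n^2}\diff v=\frac1{60N_n^2}.
\]
As $|t|\to\infty$, we have $\Rea[(1+\im t)^{-1}]\sim t^{-2}$ and $\Rea[(1+\im t)^{-2}]\sim-t^{-2}$. Hence
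\[
\mu_{n,1}(P_n)\sim\frac{n^2}{15k_n^2},\qquad\mu_{n,2}(P_n)\sim-\frac{n^2}{15k_n^2}.
\]
By Proposition~\ref{prop:clt}, the second event in \eqref{eq:star} has probability $o(1)$, and the powers at $P_n$ converge to the limits in \eqref{eq:perfect1}. This proves \eqref{eq:perfect1}.

For \eqref{eq:perfect2}, note that $\cF_k$ is invariant: if $X=g(U)$, then $f(U)=f(F_X(X))$. We apply Proposition~\ref{prop:lan} with $c_y$ the uniform law on $\{y/2,-y/2\}$ and $\lambda=(2n/k_n)(1+n^{-1/4})$. Under $P_{N,\vartheta}$ we have $Y=T(\vartheta+NU)$, a continuous function with at most $2N+2$ monotone pieces. Since $\Gamma=n+O_P(\sqrt n)$, we have $2N+2\le k_n$ with probability tending to one.

For $v\in(0,1)$ with $v\ne y$, we have $G_y(\pm v/2)=\pm(\bm 1(y\le v)-v)/2$. Thus, with $h$ from \eqref{eq:h} and almost everywhere,
\[
4w(y,y',y'')=h(y',y'')-\big(\bm 1(y\le y')-y'\big)\big(\bm 1(y''\le y')-y'\big).
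\]
The second term integrates to zero in $y$, so the two terms are orthogonal. This gives $16\|w\|_2^2=1/90+1/30=4/90$, and
\[
n\lambda^4\|w\|_2^2\sim\frac{4n^5}{90k_n^4}\to4\tau^2 .
\]
The conditions of Proposition~\ref{prop:lan} hold with $\rho=2\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $k_n=o(n^{5/4})$, use \eqref{eq:perfect1} with $\tau=\infty$. Otherwise there is $c>0$ with $k_n\ge k_n':=\lceil cn^{5/4}\rceil$ for infinitely many $n$. For these $n$ we have $\cF_{k_n'}\subset\cF_{k_n}$, and \eqref{eq:perfect2} applied to $k_n'$ shows that $\beta(\varphi_n,\cF_{k_n})$ does not tend to one.
\end{proof}

\begin{remark}~
\begin{compactenum}[(i)]
\item The parameter $\tau$ is proportional to $n^{5/2}$. With $2^{2/5}n\approx1.32n$ observations, Chatterjee's test therefore reaches the bound \eqref{eq:perfect2} for tests based on $n$ observations. For $\varphi_n^*$, the factor is $2^{1/5}\approx1.15$. The gap between $\sqrt2\tau$ and $2\tau$ remains open.

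\item The upper bounds use continuous functions only. The theorem thus also holds for the class of continuous functions with at most $k_n$ monotone pieces.

\item The two-sided test considered by \cite{BucDet24} rejects whenever the one-sided test of level $\alpha/2$ does. It is therefore also uniformly consistent for $k_n=o(n^{5/4})$.

\item For fixed $M$, the boosted coefficient of \cite{LinHan23} equals $M^{-1}\sum_{j\le M}\hat\xi_n^{(j)}+O(1/n)$. If $M\ge2$, the leading terms of the first two lags cancel, and $\sum_{j\le M}\Rea[(1+\im t)^{-j}]=O(t^{-4})$. Under the zigzag laws $P_n$ from the proof, the mean of the coefficient is thus $O(n^4/k_n^4+1/n)$. By Proposition~\ref{prop:clt}, the power of the corresponding test tends to $\alpha$ as soon as $k_n/n^{9/8}\to\infty$.
\end{compactenum}
\end{remark}

\section{Consequences for detecting weak dependence}\label{sec:weak}

We now allow noise and let the strength of the dependence tend to zero. For $s,L,\delta>0$, consider the invariant set
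\[
\cS_s(L,\delta)=\Big\{P\in\cP:\ \xi(P)\ge\delta,\ \ \sum_{l\in\Z}|2\pi l|^{2s}\sigma_P(l)\le L\Big\}.
\]
The second condition bounds the squared periodic Sobolev seminorm of order $s$ of the function $u\mapsto\Pr(V\le v\mid U=u)$, on average over $v$. No density is assumed, and no smoothness in $v$.

\begin{theorem}\label{thm:weak}
Fix $s\in(0,1/4)$ and $L>0$. Let $\delta_n\to0$ be positive numbers with
\[
\sqrt{5/2}\;L^{-1/s}\,n^{5/2}\,\delta_n^{1+1/s}\to\tau\in[0,\infty],
\]
and write $\cS_n=\cS_s(L,\delta_n)$. Then every sequence of tests of level $\alpha$ satisfies
\begin{equation}\label{eq:weak1}
\limsup_{n\to\infty}\beta(\varphi_n,\cS_n)\le\Phi(\sqrt2\tau-z_\alpha).
\end{equation}
Moreover,
\begin{equation}\label{eq:weak2}
\beta(\varphi_n^*,\cS_n)\to\Phi(\sqrt2\tau-z_\alpha),\qquad\beta(\varphi_{\xi,n},\cS_n)\to\Phi(\tau-z_\alpha).
\end{equation}
In particular, $\varphi_n^*$ is asymptotically minimax.
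\end{theorem}

\begin{proof}
Put $\omega_n=(L/\delta_n)^{1/(2s)}$, so that $\sqrt{5/2}\,n^{5/2}\delta_n/\omega_n^2\to\tau$.

\emph{Step 1: the lower bounds in \eqref{eq:weak2}.} We have $r^2+x^2\le(r^{2s}+|x|^{2s})^{1/s}$, and the function $t\mapsto(r^{2s}+t)^{-1/s}$ is convex and decreasing on $[0,\infty)$. Jensen's inequality with the weights $\sigma_P(l)/\xi(P)$ gives, for $P\in\cS_n$,
\begin{equation}\label{eq:jensen}
\psi_P(r)\ge\frac{\xi(P)\,r^2}{(r^{2s}+L/\xi(P))^{1/s}}\ge\frac{\delta_nr^2}{(r^{2s}+\omega_n^{2s})^{1/s}} .
\end{equation}
This is \eqref{eq:H} with $H(\eps)=\eps^2(1+\eps^{2s})^{-1/s}$. If $\tau>0$, then $\delta_n$ is at least of the order $n^{-5s/(2s+2)}$. Since $5s/(2s+2)<1/2$, it follows that $\sqrt n\delta_n/\log n\to\infty$, and Lemma~\ref{lem:power} gives the lower bounds. For $\tau=0$, they follow from its first assertion.

This settles the case $\tau=\infty$. Let $\tau<\infty$ from now on. Then $\delta_n=O(n^{-5s/(2s+2)})$, and consequently $\omega_n/n\to\infty$.

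\emph{Step 2: the upper bound for Chatterjee's test.} Let $N_n=\lfloor\omega_n/(2\pi)\rfloor$, and let $P_n$ have the density
\begin{equation}\label{eq:cosine}
1+2\pi\sqrt{\delta_n/6}\,\cos(2\pi N_nu)\cos(\pi v)
\end{equation}
on $[0,1]^2$, which is non-negative for large $n$. Its spectrum has total mass $\delta_n$ and is supported on $\pm N_n$. Hence $P_n\in\cS_n$ and $\psi_{P_n}(n)\sim\delta_nn^2/\omega_n^2$. By Proposition~\ref{prop:clt}, the power of $\varphi_{\xi,n}$ at $P_n$ tends to $\Phi(\tau-z_\alpha)$.

\emph{Step 3: a nearly least favourable prior.} It remains to prove \eqref{eq:weak1}, which includes the upper bound for $\varphi_n^*$. Fix $J\in\N$ and $\eps>0$, and put $Z_J=\sum_{j\le J}j^{-4}$. Define $A=A_n>0$ and $\lambda=\lambda_n$ by
\[
\frac{6A^2Z_J}{\pi^2}=(1+\eps)\delta_n,\qquad
\lambda=2\pi(J^2+J)(1+2\eps)^{1/(2s)}\frac n{\omega_n}.
\]
Both tend to zero. For large $n$, we obtain a profile by letting $c_y$ have the density
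\[
x\mapsto1+2A\sum_{j=1}^J\frac1j\cos\big(2\pi(J^2+j)x\big)\cos(\pi jy).
\]
In what follows, constants may depend on $J,\eps,s$ and $L$.

We claim that, for large $n$, $P=P_{N,\vartheta}$ belongs to $\cS_n$ on the event $|\Gamma-n|\le n^{3/4}$, whose probability tends to one. All estimates below are uniform on this event, on which $N\sim n/\lambda\to\infty$. The conditional cdf of $Y$ given $U=u$ is
\[
F(y\mid u)=y+2A\sum_{j=1}^J\frac{\sin(\pi jy)}{\pi j^2}\cos\big(2\pi(J^2+j)(\vartheta+Nu)\big).
\]
As functions of a uniform variable $u$, the $J$ cosines have covariance matrix $I_J/2+O(1/N)$. The density of $Y$ is $1+O(A)$. Therefore
\[
\xi(P)=6\int\Var\big(F(y\mid U)\big)\diff F_Y(y)\sim\frac{6A^2Z_J}{\pi^2}=(1+\eps)\delta_n .
\]
Let $\bar N=(J^2+J)N$. For $|l|>\bar N$, the $l$th Fourier coefficient of each cosine on $[0,1]$ is at most $\min\{1,(|l|-\bar N)^{-1}\}$ in modulus, so $\sigma_P(l)\le CA^2\min\{1,(|l|-\bar N)^{-2}\}$. Since $|l|^{2s}\le\bar N^{2s}+(|l|-\bar N)_+^{2s}$ and $2s<1$, we get
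\[
\sum_l|2\pi l|^{2s}\sigma_P(l)\le(2\pi\bar N)^{2s}\xi(P)+O(A^2)\to\frac{1+\eps}{1+2\eps}\,L<L .
\]
This proves the claim.

\emph{Step 4: the constant.} For this profile, $p=O(A)$, and hence $n\lambda^4p^4=O(n^5\delta_n^2/\omega_n^4)=O(1)$. Further,
\[
\kappa(y,y'):=\int_\T G_yG_{y'}\diff x=A^2\sum_{j=1}^J\frac{2\cos(\pi jy)\cos(\pi jy')}{j^2\,(2\pi(J^2+j))^2},
\]
and $w(y,y',y'')=\kappa(y',y'')-\kappa(y,y'')+O(A^3)$. The two leading terms are orthogonal, so
\[
\|w\|_2^2\sim2A^4\sum_{j=1}^J\frac1{j^4(2\pi(J^2+j))^4}\le\frac{2A^4Z_J}{(2\pi J^2)^4}.
\]
Since $n^5\delta_n^2/\omega_n^4\to2\tau^2/5$, the sequence $n\lambda^4\|w\|_2^2$ converges, and its limit satisfies
\[
\rho^2\le2\tau^2\cdot\frac{\pi^4}{90Z_J}\,(1+1/J)^4(1+\eps)^2(1+2\eps)^{2/s}.
\]
Apply Proposition~\ref{prop:lan}, and then let $J\to\infty$ and $\eps\downarrow0$. As $Z_J\to\pi^4/90$, this proves \eqref{eq:weak1}.
\end{proof}

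The value $s=1/4$ is exactly where the rate optimality of Chatterjee's test ends.

\begin{corollary}\label{cor:elbow}
Fix $s,L>0$.
\begin{compactenum}[(a)]
\item Let $s\le1/4$ and $\delta_n\to0$. If $n^{5s/(2s+2)}\delta_n\to\infty$, then $\beta(\varphi_{\xi,n},\cS_s(L,\delta_n))\to1$. If $n^{5s/(2s+2)}\delta_n\to0$, then $\limsup_n\beta(\varphi_n,\cS_s(L,\delta_n))\le\alpha$ for every sequence of tests of level $\alpha$.
\item Let $s>1/4$. There are $\delta_n=o(n^{-1/2})$ and rank tests $\varphi_n$ of level $\alpha$ such that $\beta(\varphi_n,\cS_s(L,\delta_n))\to1$, whereas $\beta(\varphi_{\xi,n},\cS_s(L,\delta_n'))\to\alpha$ for every $\delta_n'=o(n^{-1/2})$.
\end{compactenum}
\end{corollary}

\begin{proof}
(a) For $s<1/4$, these are the cases $\tau=\infty$ and $\tau=0$ of Theorem~\ref{thm:weak}. Let $s=1/4$, so that $\omega_n=(L/\delta_n)^2$. If $\sqrt n\delta_n\to\infty$, then $\omega_n=o(n)$, and \eqref{eq:jensen} gives $\psi_P(n)\ge(1+o(1))\delta_n$ uniformly over the class. The moment bounds in Proposition~\ref{prop:clt} then imply consistency. If $\sqrt n\delta_n\to0$, then $\omega_n/n\to\infty$, and Steps 3 and 4 of the last proof apply without change, with $\tau=0$.

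(b) Let $s'=\min(s,1)$. We have $1-\Rea[(1+\im t)^{-j}]\le C_j|t|^{2s'}$ for all $t$, so, uniformly over the class,
\[
\mu_{n,j}(P)\ge\xi(P)-C_jLn^{-2s'}=\xi(P)-o(n^{-1/2}).
\]
Following \cite{LinHan23}, average over $M$ lags, and reject if $\sqrt{5n/(2M)}\sum_{j\le M}\hat\xi_n^{(j)}>z_\alpha$. For fixed $M$, this test has level $\alpha$. Along alternatives with $\sqrt n\,\xi(P_n)\to\infty$, its power tends to one by Chebyshev's inequality. Along alternatives with $\sqrt n\,\xi(P_n)$ bounded, the normal limit in Proposition~\ref{prop:clt} applies. Hence the limit inferior of its worst-case power against $\cS_s(L,M^{-1/4}n^{-1/2})$ is at least $\Phi(\sqrt{5/2}\,M^{1/4}-z_\alpha)$. Letting $M=M_n\to\infty$ sufficiently slowly gives the first assertion.

For the second, take the density \eqref{eq:cosine} with $N_n=1$ and $\delta_n'$ in place of $\delta_n$. It belongs to the class for large $n$, and it has $\psi_{P_n}(n)\le\delta_n'=o(n^{-1/2})$. Now use Proposition~\ref{prop:clt} and the first assertion of Lemma~\ref{lem:power}.
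\end{proof}

\begin{remark}\label{rem:weak}~
\begin{compactenum}[(i)]
\item Neither $\varphi_{\xi,n}$ nor $\varphi_n^*$ depends on $s$ or $L$, and both can be computed in time $O(n\log n)$. For $s<1/4$, not knowing these parameters thus costs nothing, not even a constant. In the setting of Theorem~\ref{thm:weak}, the asymptotic minimax efficiency of Chatterjee's test, in terms of sample size, is exactly $2^{-1/5}\approx0.87$.

\item The upper bounds on the power rely on the margins being unknown. To see this, suppose they are known, so that the pairs $(U_a,V_a)$ are observed. For $r\ge1$, let $k_r$ be the function on $\T$ with Fourier coefficients $r^2/(r^2+4\pi^2l^2)$, and consider the $U$-statistic with kernel $6k_r(U_a-U_b)h(V_a,V_b)$. Its mean is $\psi_P(r)$. The kernel has second moment $O(r)$, and its conditional mean given one observation has second moment $O(\psi_P(r))$ by the Cauchy--Schwarz inequality. So the variance is $O(\psi_P(r)/n+r/n^2)$, and the statistic detects all alternatives with $n\psi_P(r)/\sqrt r\to\infty$. Taking $r=k_n$ in Lemma~\ref{lem:crossings} and $r=\omega_n$ in \eqref{eq:jensen}, we find that $k_n=o(n^2)$ and $n^{4s/(4s+1)}\delta_n\to\infty$ are sufficient, respectively. The first condition, and for $s<1/4$ also the second, is weaker by a power of $n$ than what is necessary with unknown margins.
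\end{compactenum}
\end{remark}

\end{document}
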